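\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[T1]{fontenc}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Exact Covariance Steering for\\ Continuous-Time Linear Stochastic Systems\\ With Unknown Stationary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the state covariance of a linear system can be steered exactly to a target in finite time without a model of the noise. The system is known, fully observed, possibly time-varying, and satisfies the controllability rank condition at the terminal time. We construct one randomized feedback law that attains the target mean and covariance for every additive noise that has strictly stationary increments and is independent of the initial state. The noise need not be Gaussian, Markov, ergodic, or a martingale, and no prior data are used. The expected energy is finite under a moment condition on the variation of the noise. For martingales, a moment of any order above $4r-2$ suffices, where the integer $r$ measures the mismatch between the noise and control channels. For time-invariant systems this threshold cannot be lowered. A second law makes the terminal state exactly Gaussian for the same class of noises. Its expected energy is finite for, among others, fractional Brownian motions and L\'evy processes with bounded jumps. Finally, we show that stationarity of the second moments alone does not suffice for exact steering with finite expected energy, even if the noise intensity is known to take one of two values.
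\end{abstract}

\section{Introduction}

Covariance control treats the uncertainty of the state as a design specification \cite{hotz}. Its finite-horizon form, covariance steering, asks for a feedback law that produces a prescribed covariance at a prescribed time. Chen, Georgiou, and Pavon found the minimum-energy law for Wiener noise entering through the control channel \cite{cgp1}, and proved feasibility for time-invariant systems with distinct channels \cite{cgp2}. Liu and Tsiotras \cite{lt} proved existence and uniqueness of the optimal law for time-varying systems, distinct channels, and general martingale noise, which may have jumps. Their law uses the noise only through its intensity $D(t)=\dd\E[m(t)m\T(t)]/\dd t$.

That intensity has to be known. For Wiener noise it can be read from the quadratic variation of a short piece of the trajectory. For jump noise it cannot, since a finite record determines neither the rate nor the size distribution of the jumps. If the noise is colored, its correlations are needed as well. Methods for non-Gaussian noise or targets take the noise model as given \cite{siva,bondar}. Data-driven designs, which also treat unknown system matrices, match the model-based solution when there is no process noise \cite{pt1}. Under independent Gaussian noise they use offline data to meet the terminal constraints with high probability \cite{pt2,dust}. Distributionally robust designs place the terminal law in a ball around the target \cite{pt3}. To our knowledge, no existing design meets the terminal equality over a nonparametric class of noises with unknown second moments.

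\textit{Contributions:}
We prove that, for a known system satisfying a controllability rank condition, stationarity can replace all knowledge of the noise law. First, a single randomized law attains the terminal mean and covariance for every noise with stationary increments (Theorem~\ref{thm:cov}). Under a moment condition its expected energy is finite, and it exceeds the optimum for a known noise model by an amount of second order as the noise amplitude tends to zero. Second, another law attains the entire Gaussian terminal distribution, with finite expected energy under stronger conditions (Theorem~\ref{thm:gauss}). Third, we show that the moment threshold for martingales is sharp for time-invariant systems (Theorem~\ref{thm:moment}), and that stationarity cannot be dropped or weakened to second-order stationarity (Theorem~\ref{thm:nonstat}).

The main device is a random origin for the controller's clock. It turns a constraint on an expectation at one instant into a constraint on a time average along one path, and feedback can enforce the latter for every path. This is a finite-time relative of integral action \cite{fw}. Several ingredients come from other fields. Removing a bias by a randomly selected term of a series of corrections is the idea behind Bernoulli factories \cite{ko} and unbiased simulation \cite{rg}. Random shifts of processes with known laws are used to produce prescribed distributions in \cite{hp,lmt}. Our noise rejection scheme is a form of event-triggered sampling \cite{ab}.

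Section~\ref{sec:prob} states the problem and Section~\ref{sec:noise} describes the noise. Section~\ref{sec:reject} develops the rejection scheme, which Section~\ref{sec:exact} uses to build the two control laws. Section~\ref{sec:nec} contains the impossibility results and Section~\ref{sec:ex} gives two examples. The longer proofs are in the Appendix.

\section{Problem Formulation}\label{sec:prob}

On the interval $[0,1]$, let
\begin{align}
&\dd x(t)=A(t)x(t)\,\dd t+B(t)u(t)\,\dd t+C(t)\,\dd m(t),\label{sde}\\
&\E[x(0)]=0,\qquad \E[x(0)x\T(0)]=\Sigma_0\succ0,\label{init}
\end{align}
with $x(t)\in\R^n$, $u(t)\in\R^p$, and $m(t)\in\R^q$. The matrices $A\in\mathcal C^{n-1}$, $B\in\mathcal C^{n}$, and $C\in\mathcal C^1$ are known, and $C(t)$ has full column rank. The noise $m$ is independent of $x(0)$, starts at zero, and has right-continuous paths with left limits. Integrals of $\mathcal C^1$ functions against $m$ are defined pathwise, by integration by parts.

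A \emph{control law} is a Borel map $u(t)=U(t,x(0),m,\omega)$ that depends on $m$ only through its restriction to $[0,t]$. Here $\omega$ is a random seed independent of $(x(0),m)$. The past of $m$ can be recovered from the past of $x$ and $u$, so a control law is a randomized state feedback with memory. It is \emph{admissible for} $m$ if
\begin{equation}\label{cost}
J\triangleq\E\|u\|^2=\E\int_0^1|u(t)|^2\,\dd t<\infty
\end{equation}
and, for the given target $\Sigma_1\succ0$,
\begin{equation}\label{target}
\E[x(1)]=0,\qquad \E[x(1)x\T(1)]=\Sigma_1 .
\end{equation}
Let $J^*(m)$ be the infimum of $J$ over the laws admissible for $m$. It is the best cost available when the noise model is known. The problem is to find \emph{one} law that is admissible for a whole class of noises.

Following \cite{sm}, put $\Gamma_0=B$, $\Gamma_i=\dot\Gamma_{i-1}-A\Gamma_{i-1}$, $\Theta_i=[\Gamma_0\ \cdots\ \Gamma_{i-1}]$, and $\Theta_0=0$. We assume throughout that
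\begin{equation}\label{rank}
\rank\Theta_n(1)=n .
\end{equation}
The \emph{mismatch order} $r$ is the least integer such that $C(t)=\Theta_r(t)F(t)$ near $t=1$ for some $F\in\mathcal C^1$. By \eqref{rank}, $1\le r\le n$. For a time-invariant system, \eqref{rank} is Kalman's condition and $r$ is the least integer with
\[
\range C\subset\range[B\ \ AB\ \cdots\ A^{r-1}B].
\]
Noise that enters through the control channel has $r=1$.

The letters $K$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the system, on $\Sigma_0$ and $\Sigma_1$, and on the exponents in the statement at hand.

\section{Stationary Noise Model}\label{sec:noise}

We call the noise \emph{stationary} if, for each $T\in[0,1]$, the processes $m(T+\cdot)-m(T)$ and $m$ have the same law on $[0,1-T]$. Its mean need not vanish. We measure a path by its oscillation $\|m\|_\infty\triangleq\sup_{t,t'}|m(t)-m(t')|$ and by its $\gamma$-variation
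\[
\|m\|_\gamma\triangleq\sup_{t_0<t_1<\cdots}\Big(\sum_i|m(t_i)-m(t_{i-1})|^\gamma\Big)^{1/\gamma}\ge\|m\|_\infty .
\]
The model includes the following noises.
\begin{enumerate}
\item \textbf{Martingale noise:} Wiener processes, compensated L\'evy processes, and compensated stationary point processes, whose jumps may cluster. For any martingale, L\'epingle's inequality \cite{lep} and Doob's inequality give
\begin{equation}\label{lepingle}
\E\|m\|_\gamma^a\le K\,\E|m(1)|^a,\qquad \gamma>2,\quad a>1 .
\end{equation}
\item \textbf{Colored noise:} $\dd m=v(t)\,\dd t$ with $v$ strictly stationary, such as a constant bias or a periodic signal with uniform phase. Here $\E\|m\|_2^a\le\E|v(0)|^a$ for $a\ge1$.
\item \textbf{Fractional noise:} a fractional Brownian motion with any Hurst index $H\in(0,1)$. Its H\"older norms of order below $H$ have all moments, and hence so does $\|m\|_\gamma$ for $\gamma>1/H$.
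\end{enumerate}
Mixtures and independent sums of stationary noises are stationary. The controller is not told which of these it faces.

\section{Rejection of the Noise Near a Deadline}\label{sec:reject}

This section is deterministic. Let $\Phi_A$ be the transition matrix of $A$, and define $\beta(t)\triangleq\Phi_A(1,t)B(t)$ and
\begin{align*}
W(h)&\triangleq\int_{1-h}^1\beta(t)\beta\T(t)\,\dd t,\\
G(h)&\triangleq\Phi_A(1,1-h)C(1-h).
\end{align*}
To \emph{issue the correction} $v\in\R^n$ at time $1-h$ means to add $\beta\T(t)W(h)^{-1}v$ to the input on $(1-h,1]$. This adds $v$ to $x(1)$, and the added input has norm $|W(h)^{-1/2}v|$. The next lemma is a version of Seidman's estimate for fast controls \cite{seid}.

\begin{lemma}\label{lem:gram}
For $0<h\le1$ and $0\le h'\le\min(2h,1)$, we have $W(h)\succeq c\,h^{2n-1}I$ and
\[
\|W(h)^{-1/2}G(h')\|+h\|W(h)^{-1/2}\dot G(h')\|\le Kh^{1/2-r}.
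\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Late corrections are expensive, so some noise has to be left uncancelled. The following scheme keeps the remainder small for every path, on average over the position of the deadline.

Fix $\ell\in(0,\frac12]$, $\delta\in(0,1]$, and a nondecreasing function $\Psi$ on $[0,\infty)$ with $\Psi(y)\ge1+y^2$. Let $w$ be a noise path on the window $[0,2\ell]$. We define \emph{events} $0<t_1<t_2<\cdots$ recursively, starting from $t_0=0$ and $Z_0=e$. To event $i$ we attach an increment, a counter, and a grace period,
\begin{gather*}
\Delta_i=w(t_i)-w(t_{i-1}),\qquad Z_i=Z_{i-1}+\Psi(|\Delta_i|),\\
g_i=\frac{\ell\delta^2}{Z_i\log^2Z_i}.
\end{gather*}
Event $i$ is \emph{pending} at time $t$ if $t_i\le t<t_i+g_i$. Let $b_i(t)$ be the largest of $\delta$ and the numbers $2|\Delta_j|$ with $1\le j\le i$ and $j$ pending at $t$. Then
\[
t_{i+1}=\inf\{t>t_i:\ |w(t)-w(t_i)|>b_i(t)\}.
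\]
By right continuity, $t_{i+1}>t_i$ and $|\Delta_{i+1}|\ge b_i(t_{i+1})\ge\delta$. Since $w$ has left limits, there are finitely many events. Let $Z$ be the final value of the counter.

Suppose that the window time $s\in[\ell,2\ell]$, called the \emph{deadline}, coincides with the terminal time. That is, $m(1-s+t)-m(1-s)=w(t)$ for $t\le s$. Put $h_j=2^{-j}$. For each $j\ge0$, the \emph{rejection scheme} issues at time $1-h_{j+1}$ the correction $-v_j$, where
\begin{equation}\label{batch}
v_j=\sum_{\substack{i:\ h_{j+1}<s-t_i\le h_j\\ t_i+g_i\le s}}G(s-t_i)\Delta_i .
\end{equation}
This uses only past events, and only finitely many $v_j$ are nonzero. Together, the noise in the window and these corrections add to $x(1)$ the \emph{residual}
\begin{equation}\label{residual}
\xi(s)=\int_0^sG(s-t)\,\dd w(t)-\sum_{t_i+g_i\le s}G(s-t_i)\Delta_i .
\end{equation}
The residual and the energy of the corrections depend only on $s$ and on $w$ restricted to $[0,s]$. For $s$ uniform on $[\ell,2\ell]$ and $w$ fixed, let $\zeta$ be the distribution of $\xi(s)$ and let $\mathcal E$ be the average energy.

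\begin{lemma}\label{lem:reject}
There is $\kappa\ge1$, depending only on the system, such that the following hold for every path $w$.
\begin{enumerate}
\item[(i)] $|\xi(s)|\le\kappa\|w\|_\infty$ for every deadline $s$.
\item[(ii)] $\int_{|z|>\kappa\delta}\Psi(|z|/\kappa)\,\zeta(\dd z)\le\delta^2$.
\item[(iii)] $\mathcal E=0$ if $\|w\|_\infty\le\delta$. For $\gamma\ge2$ and $\alpha>2r-1$,
\[
\mathcal E\le K\Lambda^\alpha,\qquad \Lambda\triangleq\frac{Z+\|w\|_\gamma^\gamma}{\ell\delta^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\hat w(t)=w(t_i)$ on $[t_i,t_{i+1})$. Let $y(t)$ be the largest $|\Delta_i|$ among the events pending at $t$, with $y(t)=0$ if there is none, and put $b=\max(\delta,2y)$. If $j<i$ are both pending at $t$, then $j$ is pending at $t_i$, so $|\Delta_i|\ge2|\Delta_j|$. Hence
\begin{equation}\label{pending}
|w(t)-\hat w(t)|\le b(t),\qquad \sum_{i\text{ pending at }t}|\Delta_i|\le2y(t).
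\end{equation}
Integration by parts in \eqref{residual} gives
\begin{multline}\label{xi}
\xi(s)=G(0)(w-\hat w)(s)+\int_0^s\dot G(s-t)(w-\hat w)(t)\,\dd t\\
+\sum_{i\text{ pending at }s}G(s-t_i)\Delta_i .
\end{multline}
Both $|w-\hat w|$ and $y$ are at most $\|w\|_\infty$, which proves (i).

The grace periods were chosen so that
\begin{align}
\int_{\{y>0\}}\Psi(y(t))\,\dd t&\le\sum_ig_i(Z_i-Z_{i-1})\nonumber\\
&\le\ell\delta^2\int_e^\infty\frac{\dd z}{z\log^2z}=\ell\delta^2.\label{budget}
\end{align}
Since $\Psi(y)\ge\max(2y,y^2)$, it follows that
\begin{equation}\label{bint}
\int_0^{2\ell}b\,\dd t\le2\delta,\qquad\int_0^{2\ell}b^2\,\dd t\le6\ell\delta^2 .
\end{equation}
By \eqref{pending}, \eqref{xi}, and \eqref{bint}, $|\xi(s)|\le\kappa\max(\delta,y(s))$ for a suitable $\kappa$. Thus $|\xi(s)|>\kappa\delta$ implies $y(s)\ge|\xi(s)|/\kappa$, and (ii) follows from \eqref{budget}. Part (iii) is proved in the Appendix.
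\end{proof}

\section{Exact Control of the State Covariance}\label{sec:exact}

The main result is the following.

\begin{theorem}\label{thm:cov}
There is a control law, determined by $A,B,C,\Sigma_0,\Sigma_1$ alone, under which \eqref{target} holds for every stationary noise. If also $\E\|m\|_\gamma^a<\infty$ for some $\gamma\ge2$ and $a>\gamma(2r-1)$, then this law is admissible for $m$, and
\begin{equation}\label{regret}
J\le J^*(m)+K\,\E\big[\|m\|_\gamma^2+\|m\|_\gamma^a\big].
\end{equation}
\end{theorem}

The law does not depend on $\gamma$ or $a$. Taking $\gamma$ slightly larger than $2$ and applying \eqref{lepingle} gives the martingale case.

\begin{corollary}\label{cor:mart}
The law of Theorem~\ref{thm:cov} is admissible for every stationary martingale noise with $\E|m(1)|^a<\infty$ for some $a>4r-2$, and
\[
J\le J^*(m)+K\,\E\big[|m(1)|^2+|m(1)|^a\big].
\]
\end{corollary}

After a constant change of state coordinates, we may assume $\Sigma_1=I$ in the proofs of Theorems~\ref{thm:cov} and~\ref{thm:gauss}.

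\subsection{Randomization of the Clock}

For $k\ge1$, let
\[
T_k=1-\frac1k,\qquad \ell_k=\frac1{2k(k+1)},
\]
so that $T_{k+1}=T_k+2\ell_k$. The $k$th window of a path $m$ is $m(T_k+\cdot)-m(T_k)$ on $[0,2\ell_k]$. Applying Section~\ref{sec:reject} to it, with parameters $\ell_k,\delta_k,\Psi_k$, defines $\xi_k(s;m)$, $\zeta_k(m)$, and $\mathcal E_k(m)$.

Let $\pi_k>0$ be constants with sum one. Let $\rho_k(m)$ be probability measures on $\R^n$ that are measurable functions of $\zeta_1(m),\dots,\zeta_{k-1}(m)$. These data define a control law in three steps.
\begin{enumerate}
\item Draw $k$ with probability $\pi_k$, and then $s$ uniformly from $[\ell_k,2\ell_k]$. Start a clock at time $T=1-T_k-s$, and record $\tilde m(t)=m(T+t)-m(T)$.
\item At time $1-s$ the first $k-1$ windows of $\tilde m$ are complete. Generate $Y$ with conditional law $\rho_k(\tilde m)$ given $(k,s,m)$. Issue the correction that would give $x(1)=Y$ if there were no further noise.
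\item On $[1-s,1]$, run the rejection scheme for the $k$th window of $\tilde m$ with deadline $s$.
\end{enumerate}
In the first $k-1$ windows the controller only computes the residuals that it would have left.

\begin{lemma}\label{lem:clock}
If the noise is stationary, the distribution of $x(1)$ is
\begin{equation}\label{clock}
\E\Big[\sum_{k\ge1}\pi_k\,\rho_k(m)*\zeta_k(m)\Big],
\end{equation}
where $*$ denotes convolution. The corrections of Step~3 have expected energy $\sum_k\pi_k\E[\mathcal E_k(m)]$.
\end{lemma}

\begin{proof}
By construction, $x(1)=Y+\xi_k(s;\tilde m)$. Given $(k,s)$, the path $\tilde m$ has the law of $m$ restricted to $[0,T_k+s]$. Both $\rho_k$ and $\xi_k(s;\cdot)$ are functions of that restriction. Hence, for Borel $f\ge0$, the expectation $\E f(x(1))$ equals
\[
\sum_k\frac{\pi_k}{\ell_k}\int_{\ell_k}^{2\ell_k}\E\int f\big(y+\xi_k(s;m)\big)\,\rho_k(m)(\dd y)\,\dd s .
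\]
The measure $\rho_k(m)$ does not depend on $s$, so Tonelli's theorem gives \eqref{clock}. The energy of Step~3 is a function of the same restriction, and the same argument applies to it.
\end{proof}

Every term of the sum in \eqref{clock} is evaluated on the same path, and $\rho_{k+1}$ may depend on $\zeta_k$. Each term can therefore repay the error of the preceding one. If the sum has the desired moments for every path, the law of $m$ drops out.

\subsection{Proof of Theorem~\ref{thm:cov}}

\textit{The noise-free problem.}
Write $W=W(1)$ and $\Phi=\Phi_A(1,0)$. Let $P\succ0$ solve $P\Phi\Sigma_0\Phi\T P=W^{-2}$. Then $Y_0\triangleq WP\Phi x(0)$ has zero mean and covariance $I$. Let $u_0$ be the correction $Y_0-\Phi x(0)$ issued at time $0$, and let $J_0=\E\|u_0\|^2$. As in the classical bound of \cite{gel}, we use the identity
\begin{multline*}
(y-z)\T W^{-1}(y-z)=y\T(W^{-1}-W^{-1}P^{-1}W^{-1})y\\
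+z\T(W^{-1}-P)z+|P^{-1/2}W^{-1}y-P^{1/2}z|^2 .
\end{multline*}
The last term vanishes for $(y,z)=(Y_0,\Phi x(0))$. For any admissible law, $\|u\|^2$ is at least the left side evaluated at $y=x(1)$ and $z=\Phi x(0)+\int_0^1G(1-t)\,\dd m(t)$. Here $\E[yy\T]=I$. By \eqref{init} and independence, $\E[zz\T]$ is within $K\E\|m\|_\infty^2$ of $\Phi\Sigma_0\Phi\T$. Therefore
\begin{equation}\label{lower}
J^*(m)\ge J_0-K\,\E\|m\|_\infty^2 .
\end{equation}

\textit{The control law.}
Take $\pi_k=2^{-k}$, $\Psi_k(y)=1+y^2$, and $\delta_k=\delta=1/(10\kappa)$. Parts (i) and (ii) of Lemma~\ref{lem:reject} give
\[
\int|z|^2\,\zeta_k(\dd z)\le\eta^2\triangleq\min\big(\tfrac1{50},\kappa^2\|m\|_\infty^2\big).
\]
Let $\bar z_k$ be the mean of $\zeta_k$. Starting from $\mu_1=0$ and $M_1=I$, define
\begin{gather}
H_k=\mu_k\bar z_k\T+\bar z_k\mu_k\T+\int zz\T\zeta_k(\dd z),\nonumber\\
\mu_{k+1}=-2\bar z_k,\qquad M_{k+1}=I-2H_k,\label{recursion}
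\end{gather}
and $V_k=M_k-\mu_k\mu_k\T$. Then $|\mu_k|\le2\eta$, $\|H_k\|\le5\eta^2$, and $\|V_k-I\|\le14\eta^2<1$. In particular, $V_k\succ0$.

The law applies $u_0$ and, in addition, Steps 1--3 with
\[
Y=\mu_k+V_k^{1/2}Y_0,
\]
where $\mu_k$ and $V_k$ are computed from $\tilde m$. Since $Y_0$ is independent of $(k,s,m)$, the corresponding $\rho_k$ has mean $\mu_k$ and second moment $M_k$.

\textit{Exactness.}
The measure $\rho_k*\zeta_k$ has mean $\mu_k+\bar z_k$ and second moment $M_k+H_k$. These are bounded, and \eqref{recursion} gives, for every path,
\[
\sum_k2^{-k}(\mu_k+\bar z_k)=0,\qquad\sum_k2^{-k}(M_k+H_k)=I .
\]
Lemma~\ref{lem:clock} now yields \eqref{target}.

\textit{Energy.}
Write $u=u_0+u_1+u_2$, where $u_1$ is the correction $(V_k^{1/2}-I)Y_0$ issued at time $1-s$. The remainder $u_2$ consists of Step~3 and the correction $\mu_k-\int_0^{1-s}G(1-t)\,\dd m(t)$, also issued at time $1-s$. We have $\|V_k^{1/2}-I\|\le14\eta^2$, $\|W(s)^{-1}\|\le K\ell_k^{1-2n}$, and $\sum_k2^{-k}\ell_k^{1-2n}<\infty$. Hence
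\begin{align*}
\E\|u_0+u_1\|^2&\le J_0+K\,\E\|m\|_\infty^2,\\
\E\|u_2\|^2&\le K\,\E\|m\|_\infty^2+2\sum_k2^{-k}\E[\mathcal E_k].
\end{align*}
Every event has $|\Delta_i|\ge\delta$, so $1+|\Delta_i|^2\le2(|\Delta_i|/\delta)^\gamma$. Thus $Z\le e+2\delta^{-\gamma}\|m\|_\gamma^\gamma$ in every window. Apply Lemma~\ref{lem:reject}(iii) with $\alpha=a/\gamma$. Since $\mathcal E_k=0$ unless $\|m\|_\gamma>\delta$, we obtain
\[
\mathcal E_k\le K\ell_k^{-a/\gamma}\|m\|_\gamma^a ,
\]
and the factor $\ell_k^{-a/\gamma}$ is summable against $2^{-k}$. Finally, $u_0+u_1$ is linear in $x(0)$ and $u_2$ does not involve $x(0)$, so their inner product has mean zero. It follows that $J\le J_0+K\E[\|m\|_\gamma^2+\|m\|_\gamma^a]$. With \eqref{lower}, this proves \eqref{regret}. \hfill$\square$

\subsection{Control of the Entire Terminal Distribution}

Confidence ellipsoids computed from $\Sigma_1$ usually presume a Gaussian state. Lemma~\ref{lem:clock} allows us to enforce that as well.

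\begin{theorem}\label{thm:gauss}
There is a control law, determined by $A,B,C,\Sigma_1$ alone, under which $x(1)\sim\mathcal N(0,\Sigma_1)$ for every stationary noise. It has $J<\infty$ if, in addition,
\begin{enumerate}
\item[(a)] $\|m\|_\gamma$ has moments of all orders for some $\gamma\ge2$, and
\item[(b)] for each $a>0$ there is $L<\infty$ such that $\mathbb P(\sup_{t\le h}|m(t)|\ge L)=O(h^a)$ as $h\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

By Markov's inequality, (a) and (b) hold whenever some H\"older norm of $m$ has all moments. This covers every fractional Brownian motion. They also hold for a L\'evy process whose jumps are bounded by some, possibly unknown, number $R$. Indeed, after the drift is subtracted, (a) follows from \eqref{lepingle}. Doob's inequality for the exponential martingale with parameter $R^{-1}\log(1/h)$ bounds the probability in (b), for each coordinate, by $O(h^{L/R})$.

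\section{Necessity of the Assumptions}\label{sec:nec}

With $D(t)$ known, square integrability of the martingale is enough for covariance steering, and stationarity plays no role \cite{lt}. We now show that both statements fail when $D(t)$ is unknown. The law of $x(0)$ is fixed in this section.

\begin{theorem}\label{thm:moment}
Assume $\range C(1)\not\subset\range\Theta_{r-1}(1)$, which is automatic if $r=1$ or the system is time-invariant. There is $z_0\in\R^q$ with the following property. Let $\sigma$ be a symmetric real random variable with
\[
\E|\sigma|^{4r-2}=\infty\ \ (r\ge2),\qquad\E[\sigma^2\log^+|\sigma|]=\infty\ \ (r=1).
\]
If a control law is admissible for all stationary compound Poisson noises with bounded symmetric jumps, then it has $J=\infty$ for the compound Poisson noise with unit rate and jumps $\sigma z_0$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Under this assumption, no control law satisfies Corollary~\ref{cor:mart} with an exponent $a<4r-2$, or with $a=2$ when $r=1$.

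\begin{theorem}\label{thm:nonstat}
Let $z\in\R^q$ be a bounded symmetric random vector with $D\triangleq\E[zz\T]\ne0$.
\begin{enumerate}
\item[(a)] Let $0<\varepsilon<\lambda_0$. No control law is admissible for all compound Poisson noises with jumps distributed as $z$ and smooth rates satisfying $|\lambda(t)-\lambda_0|<\varepsilon$.
\item[(b)] Let $c_0>1$. No control law is admissible for all martingale noises that satisfy either $\E[m(t)m\T(t)]\equiv tD$ or $\E[m(t)m\T(t)]\equiv c_0tD$.
\end{enumerate}
\end{theorem}

Both proofs use only two consequences of admissibility,
\begin{equation}\label{weak}
J<\infty,\qquad\E|x(1)|^2=N_*\triangleq\trace\Sigma_1 .
\end{equation}
Fix a control law and a jump $z$ independent of $(x(0),\omega)$. Let $(x^\varnothing,u^\varnothing)$ be the response to $m\equiv0$. Let $(x^h,u^h)$ be the response to the single jump $z$ at time $1-h$, with the same $x(0)$ and $\omega$. Denote the expected energies by $J^\varnothing$ and $J^h$. By causality,
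\begin{equation}\label{onejump}
x^h(1)-x^\varnothing(1)=G(h)z+\int_{1-h}^1\beta\,(u^h-u^\varnothing)\,\dd t .
\end{equation}
The next lemma is the familiar completeness of the Poisson family \cite{lc}.

\begin{lemma}\label{lem:complete}
Let $\lambda(t)>0$ be continuous. Suppose that \eqref{weak} holds for the compound Poisson noise with jumps $z$ and rate $\tau\lambda(t)$, for all $\tau$ near $1$. Then $J^\varnothing$ and $\int_0^1J^h\,\dd h$ are finite, $\E|x^\varnothing(1)|^2=N_*$, and
\[
\int_0^1\lambda(1-h)\big(\E|x^h(1)|^2-N_*\big)\,\dd h=0 .
\]
\end{lemma}
\begin{proof}
Let $\bar\lambda=\int_0^1\lambda\,\dd t$. Given that there are $j$ jumps, the law of $m$ does not depend on $\tau$. Let $N_j$ be the conditional mean of $|x(1)|^2$. Then $\sum_jN_j(\tau\bar\lambda)^j/j!=N_*e^{\tau\bar\lambda}$ on an interval of values of $\tau$, so $N_j=N_*$ for all $j$. The cases $j=0$ and $j=1$ give the two identities. The energies are finite because both cases have positive probability.
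\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonstat}]
(a) Suppose such a law exists. Lemma~\ref{lem:complete} applies to every rate in the class, so $\E|x^h(1)|^2=N_*$ for almost every $h$. Since $J^h$ is integrable and $1/h$ is not, there is a sequence of such $h$, tending to zero, along which $hJ^h\to0$. The integral in \eqref{onejump} has mean square at most $Kh(J^h+J^\varnothing)$. Hence $x^h(1)\to x^\varnothing(1)+C(1)z$ in mean square along this sequence. The jump $z$ is centered and independent of $x^\varnothing(1)$, so
\[
N_*=N_*+\trace\big(C(1)DC\T(1)\big).
\]
This is impossible, because $C(1)$ is injective and $D\ne0$.

(b) Suppose such a law exists. For a continuous rate $\lambda>0$, let $N(\lambda)$ be the value of $\E|x(1)|^2$ under the compound Poisson noise with that rate and jumps $z$. A finite mixture of these noises is a martingale, and it has covariance $tD$ if its mean rate is identically $1$. Any finite mixture, with mean rate $\lambda$, can be completed to one of mean rate $1$. To do so, give it a small weight $\varepsilon$, and give the remaining weight to the rate $(1-\varepsilon\lambda)/(1-\varepsilon)$.

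It follows that $J$ and $N$ are finite for every rate. It also follows that the average of $N$ over a mixture depends only on the mean rate, so $N$ is affine. Since $N(1)=N(c_0)=N_*$, we have $N=N_*$ on all constant rates. For a constant $R>\max\lambda$ and every $\tau\ge0$,
\[
N(1+\tau\lambda)+N\big(1+\tau(R-\lambda)\big)=2N(1+\tau R/2)=2N_* .
\]
Both terms on the left are nonnegative. The affine function $\tau\mapsto N(1+\tau\lambda)$ is therefore bounded, and hence constant. Thus \eqref{weak} holds for all continuous rates greater than $1$, which the proof of (a) excludes.
\end{proof}

\section{Examples}\label{sec:ex}

The first example uses the vehicle model of \cite{lt}, a double integrator whose velocity is disturbed by rain,
\[
\dd x_1=x_2\,\dd t,\qquad\dd x_2=u\,\dd t+\dd m .
\]
Suppose the optimal linear law is designed for the intensity $D_0$, and let $\Phi_{\mathrm{cl}}$ be its closed-loop transition matrix. Under martingale noise of intensity $D$, it produces the terminal covariance
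\[
\Sigma_1+(D-D_0)\int_0^1\Phi_{\mathrm{cl}}(1,t)CC\T\Phi_{\mathrm{cl}}(1,t)\T\dd t,
\]
and so misses the target whenever $D\ne D_0$. Here $r=1$. The law of Theorem~\ref{thm:cov} is admissible for any stationary stream of impacts whose total absolute impulse on $[0,1]$ has a moment of order above two, since that total bounds $\|m\|_2$. The rate, the drop sizes, the mean force, and any clustering of the drops may all be unknown.

In the second example the position is disturbed too, so that $C=I_2$ and $r=2$. Consider unit-rate compound Poisson jumps of the position, of symmetric size $\sigma$ with $\mathbb P(|\sigma|>y)=y^{-\alpha}$ for $y\ge1$. If the intensity is known, covariance steering is possible for every $\alpha>2$ \cite{lt}. The law of Theorem~\ref{thm:cov} is admissible for every $\alpha>6$. For $\alpha\le6$, the proof of Theorem~\ref{thm:moment}, with $z_0$ along the position axis, shows that every law admissible for all bounded symmetric jumps and all constant rates has infinite expected energy.

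\section{Concluding Remarks}

For a known linear system satisfying the rank condition \eqref{rank}, stationarity of the noise is enough to assign the terminal covariance exactly, and even the terminal Gaussian distribution. In both cases the expected energy is finite under the stated moment and tail conditions. The endpoint $a=4r-2$ of Corollary~\ref{cor:mart} is not decided here for $r\ge2$. We have not optimized the constants, and we do not claim that our laws minimize the energy at a fixed noise level. Finding the least energy at a nominal noise model, among all laws that are exact for every stationary noise, is a natural next problem.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
We have $\beta\in\mathcal C^n$ and $\beta^{(i)}(t)=\Phi_A(1,t)\Gamma_i(t)$. For a unit vector $v$ and $h\le\frac12$, let $f(\tau)=\beta\T(1-h\tau)v$ on $[0,2]$. Its Taylor polynomial $f_0$ of degree $n-1$ at zero has coefficients $(-h)^i\Gamma_i\T(1)v/i!$. By \eqref{rank} and Taylor's theorem,
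\[
\|f_0\|_{\mathcal C^n[0,2]}\ge c\,h^{n-1},\qquad\|f-f_0\|_{\mathcal C^n[0,2]}\le Kh^n .
\]
All norms on the polynomials of degree at most $n-1$ are equivalent. Hence, for small $h$ and uniformly in $v$,
\[
\|f\|_{L^2[0,1]}\ge c\,\|f\|_{\mathcal C^n[0,2]}\ge c\,h^{n-1}.
\]
Since $v\T W(h)v=h\|f\|_{L^2[0,1]}^2$, this proves the bound on $W(h)$. It also gives
\[
\|W(h)^{-1/2}\beta^{(i)}(1-h')\|\le Kh^{-i-1/2},\qquad0\le i\le n .
\]
For small $h'$, $G(h')$ is $[\beta\ \dot\beta\ \cdots\ \beta^{(r-1)}]F$ evaluated at $1-h'$. The bounds on $G$ and $\dot G$ follow. For $h$ bounded away from zero, the lemma holds because $W(h)$ is nondecreasing and $G\in\mathcal C^1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reject}(iii)]
If $\|w\|_\infty\le\delta$, there are no events and no corrections. In general, every grace period is at least $1/\Lambda'$, where $\Lambda'=\Lambda\log^2\Lambda$. Thus $v_j=0$ unless $h_j\ge1/\Lambda'$, which leaves at most $K\log\Lambda'$ indices $j$.

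Fix such an index and write $h=h_j$. Extend $w$, $\hat w$, and $b$ by zero to negative times. Let $o(s)$ be the oscillation of $w$ on $[s-h,s]$. We discard the finitely many deadlines for which an event occurs at $s-h$.

The partial sums of the $\Delta_i$ over all events with $h/2<s-t_i\le h$ have the form $w(t_i)-\hat w(s-h)$. By \eqref{pending}, they are bounded by $o(s)+b(s-h)$. Omitting the events pending at $s$ changes them by at most $b(s)$. Summation by parts in \eqref{batch}, with Lemma~\ref{lem:gram}, gives
\[
|W(h/2)^{-1/2}v_j|\le Kh^{1/2-r}\big(o(s)+b(s-h)+b(s)\big).
\]
As $s$ runs through a residue class modulo $h$, the intervals $[s-h,s]$ do not overlap. The sum of $o(s)^\gamma$ over the class is therefore at most $\|w\|_\gamma^\gamma$, and
\[
\int_0^{2\ell}o(s)^\gamma\,\dd s\le h\|w\|_\gamma^\gamma\le h\ell\Lambda .
\]
Using $o^2\le1+o^\gamma$ and \eqref{bint}, we get
\begin{align*}
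\frac1\ell\int_\ell^{2\ell}|W(h/2)^{-1/2}v_j|^2\,\dd s&\le Kh^{1-2r}(1+h\Lambda)\\
&\le K(\Lambda')^{2r-1}.
\end{align*}
The triangle inequality over $j$ yields $\mathcal E\le K(\Lambda')^{2r-1}\log^2\Lambda'\le K\Lambda^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $\varphi$ be the standard Gaussian density. We use Steps 1--3, with zero input before Step~2. By Lemma~\ref{lem:clock}, exactness follows if $\sum_k\pi_k\rho_k*\zeta_k=\varphi$ for every path.

\textit{A partition of the target.}
Put $\epsilon_k(x)=2^{-k}\exp(x\T x/8)$. Let $\theta_1=1$ and $\theta_k=\epsilon_k/(1+\epsilon_k)$ for $k\ge2$, so that $\theta_k$ decreases to zero on $\R^n$. Define
\[
\psi_k=\varphi\,(\theta_k-\theta_{k+1})=\varphi\,\theta_{k+1}\chi_k,\qquad\pi_k=\int\psi_k\,\dd x,
\]
where $\chi_1=1/\epsilon_2$ and $\chi_k=1/(1+\epsilon_k)$ for $k\ge2$. Then $\sum_k\pi_k=1$ and $c2^{-k}\le\pi_k\le K2^{-k}$. The densities $\psi_k/\pi_k$ have uniformly bounded second moments.

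Let $\Xi_k(y)=\exp(8\sqrt k\,y+17y^2)$. We claim that, for real $x$ and $z$,
\begin{equation}\label{shift}
\psi_k(x-z)\le4\,\varphi(x)\theta_{k+1}(x)\,\Xi_k(|z|).
\end{equation}
Since $|\nabla\log\psi_k(x)|\le2|x|$, we have $\psi_k(x-z)\le\psi_k(x)e^{2|x||z|+|z|^2}$. Also $\chi_k(x)\le4\min(1,2^ke^{-|x|^2/8})$. This proves \eqref{shift} for $|x|\le4\sqrt k$. For larger $|x|$, use $2^k\le e^{|x|^2/16}$ and $2|x||z|\le|x|^2/16+16|z|^2$.

Next consider the strips $\Omega_k=\{x\in\mathbb C^n:|\operatorname{Im}x|<1/k\}$. For $x\in\Omega_k$ and $j\in\{k,k+1\}$,
\[
|1+\epsilon_j(x)|\ge\tfrac13\big(1+|\epsilon_j(x)|\big).
\]
This is clear if $|\epsilon_j(x)|\ge2$. Otherwise $|\operatorname{Re}x|^2\le18k$, so $|\arg\epsilon_j(x)|\le\sqrt{18k}/(4k)<\pi/2$, and the inequality holds again. Consequently $\varphi$, $\theta_{k+1}$, $\chi_k$, and $\psi_k$ are holomorphic and nonzero on $\Omega_k$. Their moduli there are within constant factors, independent of $k$, of their values at $\operatorname{Re}x$.

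\textit{The recursion.}
Take $\Psi_k(y)=\Xi_k(\kappa y)$ and $\delta_k=\delta_0\ell_k^2$, where $\delta_0\le1/\kappa$ is fixed below. Starting from $d_1=0$, define $\rho_k$ and $d_{k+1}$ by
\begin{gather}
\bar d_k=\frac1{\pi_k}\int\psi_kd_k\,\dd x,\qquad\pi_k\rho_k=\psi_k(1+d_k-\bar d_k),\nonumber\\
\varphi\theta_{k+1}(1+d_{k+1})=\varphi\theta_k(1+d_k)-\pi_k\,\rho_k*\zeta_k .\label{ledger}
\end{gather}
Then $\int\rho_k\,\dd x=1$, and by induction $\int\varphi\theta_kd_k\,\dd x=0$. Rearranging \eqref{ledger} gives
\begin{equation}\label{drec}
d_{k+1}=d_k+\bar d_k\chi_k+\frac{\pi_k(\rho_k-\rho_k*\zeta_k)}{\varphi\theta_{k+1}} .
\end{equation}
We show by induction that $d_k$ is holomorphic on $\Omega_k$ and that $S_k\triangleq\sup_{\Omega_k}|d_k|\le\frac14$. This makes $\rho_k$ a probability density with $\rho_k\le\frac32\psi_k/\pi_k$. Holomorphy passes from $d_k$ to $d_{k+1}$ through \eqref{drec}, because $\zeta_k$ has compact support.

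For $k\ge2$ we have $\psi_k=\frac12\varphi\theta_k(1-\theta_{k+1})$. Hence $\pi_k\bar d_k=-\frac12\int\varphi\theta_k\theta_{k+1}d_k\,\dd x$, and $|\bar d_k|\le K2^{-k}S_k$. Also $\bar d_1=0$, and $|\chi_k|\le K$ on $\Omega_k$.

To bound the last term of \eqref{drec}, fix $x\in\Omega_{k+1}$ and let
\[
f(z)=\frac{\pi_k\big(\rho_k(x)-\rho_k(x-z)\big)}{\varphi(x)\theta_{k+1}(x)} .
\]
If $z$ is real, or is complex with $|z|\le\ell_k$, then $x-z\in\Omega_k$. In both cases \eqref{shift} and the comparison of moduli give $|f(z)|\le K\Xi_k(|z|)$. Since $f(0)=0$ and $\Xi_k(\ell_k)\le K$, the Schwarz lemma gives $|f(z)|\le K|z|/\ell_k$ for $|z|\le\ell_k$. We use this bound for $|z|\le\kappa\delta_k$ and Lemma~\ref{lem:reject}(ii) for $|z|>\kappa\delta_k$. The result is
\[
\int|f|\,\dd\zeta_k\le K(\delta_k/\ell_k+\delta_k^2)\le K\delta_0\ell_k .
\]
Thus $S_{k+1}\le(1+K2^{-k})S_k+K\delta_0\ell_k$ as long as $S_k\le\frac14$. Since $S_1=0$ and $\sum_k\ell_k<\infty$, a sufficiently small $\delta_0$, independent of the path, closes the induction. Summing \eqref{ledger} now gives
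\[
\sum_{j<k}\pi_j\,\rho_j*\zeta_j=\varphi-\varphi\theta_k(1+d_k)\longrightarrow\varphi ,
\]
which proves exactness.

\textit{Energy.}
Assume (a) and (b). Constants may now depend on the law of the noise. Given $k$, the expected energy of Step~2 is at most $K\ell_k^{1-2n}$, which is summable against $\pi_k$.

For Step~3, take $L\ge1$ and let
\[
\vartheta=\min\big(1,\ \inf\{|t-t'|:\ |m(t)-m(t')|\ge L\}\big).
\]
Covering $[0,1]$ by the intervals $[jh,(j+2)h]$ and using stationarity, we find
\[
\mathbb P(\vartheta<h)\le(1+1/h)\,\mathbb P\Big(\sup_{t\le2h}|m(t)|\ge L/2\Big).
\]
By (b), we may fix $L$ so that $\E\vartheta^{-64r}<\infty$. In particular, almost surely no jump exceeds $L$.

Consider an event in window $k$ with $|\Delta_i|>2L$. Just before $t_i$ we have $|w(t)-w(t_{i-1})|>|\Delta_i|/2>\delta_k$. By \eqref{pending}, some earlier event $j$ with $|\Delta_j|\ge|\Delta_i|/4$ is pending at times arbitrarily close to $t_i$. Therefore
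\[
\vartheta\le t_i-t_{i-1}\le g_j\le1/\Psi_k(|\Delta_i|/4).
\]
Since $\Psi_k(4y)\le\Psi_k(y)^{16}$, every event satisfies $\Psi_k(|\Delta_i|)\le\Psi_k(2L)+\vartheta^{-16}$. The number of events is at most $(\|m\|_\gamma/\delta_k)^\gamma$. Lemma~\ref{lem:reject}(iii) with $\alpha=2r$ then gives
\[
\mathcal E_k\le Ke^{K\sqrt k}\,(1+\|m\|_\gamma)^{2r\gamma}\,\vartheta^{-32r}.
\]
By (a) and the Cauchy--Schwarz inequality, $\E[\mathcal E_k]\le Ke^{K\sqrt k}$. This is summable against $\pi_k\le K2^{-k}$, so $J<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Choose $v$ orthogonal to $\range\Theta_{r-1}(1)$ and $z_0$ with $v\T C(1)z_0=2$. By Taylor's theorem, $|\beta\T(1-h)v|\le Kh^{r-1}$, and hence $v\T W(h)v\le Kh^{2r-1}$. There is $h_*>0$ such that $v\T G(h)z_0\ge1$ for $h\le h_*$.

Fix a law as in the statement and a number $y>0$. Apply Lemma~\ref{lem:complete} with $\lambda\equiv1$ and $z=\pm yz_0$, each sign having probability $\frac12$. It gives $J^\varnothing<\infty$ and
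\begin{equation}\label{avg}
\E|x^\varnothing(1)|^2=\int_0^1\E|x^h(1)|^2\,\dd h=N_* .
\end{equation}
Multiply \eqref{onejump} by $v\T$ and apply the Cauchy--Schwarz inequality. For $h\le h_*$,
\[
y^2\le K_0\big(1+\E|x^h(1)|^2+h^{2r-1}J^h\big),
\]
where $K_0$ depends on $J^\varnothing$ but not on $y$ or $h$. The constants $c$ below may depend on $K_0$.

Let $y^2\ge2K_0$. By \eqref{avg}, the set of $h$ with $K_0\E|x^h(1)|^2>y^2/4$ has measure at most $4K_0N_*/y^2$. For $h\le h_*$ outside this set, $J^h\ge y^2h^{1-2r}/(4K_0)$. Consequently,
\[
\int_\tau^{2\tau}J^h\,\dd h\ge c\,y^2\tau^{2-2r}\quad\text{if}\quad\frac{8K_0N_*}{y^2}\le\tau\le\frac{h_*}2 .
\]
Sum this over $\tau=2^j\cdot8K_0N_*/y^2$, $j\ge0$, within the stated range. For all large $y$,
\[
I(y)\triangleq\int_0^1J^h\,\dd h\ge
\begin{cases}c\,y^{4r-2},&r\ge2,\\ c\,y^2\log y,&r=1.\end{cases}
\]
Now drive the same control law by the unit-rate noise with jumps $\sigma z_0$. Exactly one jump occurs with probability $e^{-1}$, and its time is then uniform. Hence $J\ge e^{-1}\E[I(|\sigma|)]=\infty$.
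\end{proof}

\end{document}
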